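\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\def\CA{{\mathcal A}}
\def\CC{{\mathcal C}}
\def\CG{{\mathcal G}}
\def\CN{{\mathcal N}}
\def\CV{{\mathcal V}}
\newcommand{\qm}{q_{\max}}

\begin{document}

\title{Multicast of Heterogeneous Models for In-Orbit Federated Learning: One Model of Headroom per Link Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-orbit federated learning (FL) moves several models of different sizes over shared inter-satellite links, preferably on one multicast tree per model. Deciding whether such trees fit the link capacities is NP-hard already for two models. This paper determines how much spare capacity, or headroom, removes the obstacle when every node needs every model. We prove that if a directed network can deliver the models by any means, including splitting and network coding, then it can do so on one tree per model while exceeding each link capacity by less than the size of one model. This holds for any number of models, any sizes, and any server locations. The theorem contains both Edmonds' branching theorem and the existence part of the Dinitz--Garg--Goemans theorem on unsplittable flow. Its hypothesis can be tested in polynomial time, and with any smaller fraction of a model as headroom the feasibility question is NP-hard. Our general construction of the trees has an exponential time bound. We give polynomial-time constructions with the same headroom for planar networks with a common server and for divisible model sizes, and a randomized one with polylogarithmic headroom for every full-duplex network and every client set. The results extend to periodic constellations, earliest-arrival delivery, and in-network aggregation. Under a general deadline spanning two snapshots, in contrast, the tractability threshold for $M$ models is a headroom of exactly $M-1$ models.
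\end{abstract}

\section{Introduction}
\label{sec:introduction}

Federated learning (FL) trains a model on data that never leave the clients~\cite{McMahan}. Each round has a downloading phase, which distributes the global model, and an uploading phase, which collects the local updates. When the clients are satellites, both phases use multi-hop routes in a time-varying graph (TVG). A constellation may train several models at once, and in decentralized FL every satellite is the source of its own update. The network must then multicast many objects of unequal size. Segment routing favors one tree per object, because a single segment list then describes the route and nothing has to be reassembled.

Zhao, Yuan, Deng, Cao, and Dong~\cite{Zhao} classified the resulting routing problems as polynomial or NP-hard. For multicast they found that one model is easy and two are NP-hard. They set splittable multicast aside as impractical, and they named routing for decentralized asynchronous FL, where multicast of multiple models may be needed, as a direction for future work. NP-hardness of an exact capacity check does not tell a designer how much is lost by insisting on one tree per model. The loss might grow with the number of models, the size of the constellation, or the link capacities.

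\begin{table}[!t]
\centering
\caption{Capacity excess that suffices for unsplittable routing when the cut condition holds. ($\qm$ = largest size.)}
\label{tab:comp}
\begin{tabular}{l|cc}
\toprule
 & \textbf{Equal sizes,} & \textbf{Arbitrary sizes}\\
 & \textbf{integer capacities} & \textbf{and capacities}\\ \midrule
\textbf{Paths to one node} & none (Menger) & $\qm$ \cite{DGG}\\
\textbf{Trees to all nodes} & none \cite{Edmonds} & $\qm$ (this paper)\\
\bottomrule
\end{tabular}
\end{table}

Two classical theorems are closest to this question; see Table~\ref{tab:comp}. Edmonds~\cite{Edmonds} proved that objects of equal size can be broadcast on trees whenever every cut has room for them. Dinitz, Garg, and Goemans~\cite{DGG} proved that unicast demands of arbitrary sizes with a common endpoint can be put on single paths, exceeding each capacity by at most the largest demand. Morell and Skutella~\cite{MS} later gave a rerouting proof of the second theorem.

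The two lines of work have developed separately. Extensions of Edmonds' theorem treat relay nodes~\cite{BFJ}, partial reachability~\cite{KKT,HS}, and time~\cite{CS,EGP}, with objects of equal size. Extensions of the unsplittable flow theorem treat costs~\cite{Skutella,STVZ}, planar graphs~\cite{TVZ}, and several sources and sinks~\cite{DMS}, with paths as routes. Weighted results are available for the bases of one matroid~\cite{HT,BLRT}, which include undirected spanning trees but not directed ones. For directed trees of unequal sizes, randomized rounding~\cite{RT} of a fractional packing exceeds a capacity $p$ by $O(\sqrt{p\,\qm\log N}+\qm\log N)$ in a network with $N$ arcs. We know of no earlier bound that is independent of both the capacities and the number of models. This leads to the following question.

\emph{\textbf{Question:} How much spare capacity per link lets one multicast tree per model match everything that splitting and coding can achieve?}

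When all nodes are clients, the answer is the size of one model. The specific contributions are as follows.

\begin{itemize}
\item We prove that the cut condition guarantees one tree per model with an excess below $\qm$ on every arc (Theorem~\ref{theo:main}). This fills the last cell of Table~\ref{tab:comp} and implies the existence statements in the other three. The bound is optimal, and every smaller multiple of $\qm$ leaves an NP-hard problem (Theorem~\ref{theo:hard}).

\item We construct the trees in polynomial time:
\begin{itemize}
\item for every full-duplex network and every client set, by a randomized algorithm with excess $O(\log N\log M)\,\qm$ for $M\ge2$ models (Theorem~\ref{theo:duplex}),
\item for planar networks with all servers on one face, with excess below $\qm$ (Theorem~\ref{theo:planar}),
\item for sizes that divide one another, with excess below $\qm$ (Theorem~\ref{theo:chain}).
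\end{itemize}

\item We carry these results over to periodic TVGs, earliest-arrival delivery, persistent topologies, and model collection. We also show where they stop: under a general deadline, any excess below $(M-1)\qm$ leaves an NP-hard problem, and $(M-1)\qm$ makes it easy (Theorem~\ref{theo:deadline}).
\end{itemize}

\begin{remark}
All models in this paper have the same client set, while their servers may differ. The model in~\cite{Zhao} also allows different client sets. We do not obtain a polynomial-time construction with excess $\qm$ for all networks and all sizes; that remains open. $\Box$
\end{remark}

\section{Preliminaries}
\label{sec:preliminary}

\subsection{Networks, Models, and Multicast Trees}

As in~\cite{Zhao}, a TVG consists of $K$ snapshots on $I$ satellites. Data can travel several hops within a snapshot and can be cached without limit between snapshots. The capacity of an arc is the amount of data it carries during its snapshot.

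Our basic object is a loopless directed graph $\CG=(\CV,\CA)$ with capacities $p_a>0$, where parallel arcs are allowed. It represents one snapshot in Section~\ref{sec:one}. In Section~\ref{sec:many} it also represents all contacts of an orbital period. The network is \emph{full-duplex} if its arcs come in opposite pairs of equal capacity. For $X\subseteq\CV$, let $\delta(X)$ be the set of arcs entering $X$, and let $p(\delta(X))$ be their total capacity.

There are $M$ models and a nonempty client set $\CC\subseteq\CV$. Model $m$ has size $q_m>0$ and server $s_m$. Put $\qm=\max_m q_m$ and $Q=\sum_m q_m$. A \emph{routing} gives each model $m$ a tree $T_m$ that is directed away from $s_m$ and contains all clients. The \emph{load} of arc $a$ is $\ell_a=\sum_{m:\,a\in T_m}q_m$. The routing has \emph{headroom} $h$ if $\ell_a\le p_a+h$ for all $a$.

An instance with $\CC=\CV$ is a \emph{broadcast instance}. Because a model may have been cached at several satellites earlier, a broadcast instance may specify a nonempty \emph{source set} $R_m$ in place of $\{s_m\}$. Then $T_m$ is a \emph{forest}: it has no arc entering a node of $R_m$, exactly one arc entering every other node, and no directed cycle. Each node thus has a unique chain of ancestors that ends in $R_m$. Numerical data are rational whenever we discuss running times.

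\subsection{The Cut Condition}

With $R_m=\{s_m\}$ for a single server, the \emph{demand} of a node set $X$ is
\[
d(X)=\sum_{m:\,R_m\cap X=\emptyset}q_m .
\]
The \emph{cut condition} is
\begin{equation}
\label{eq:cut}
p(\delta(X))\ge d(X)\quad\text{whenever } X\cap\CC\ne\emptyset .
\end{equation}
The models counted in $d(X)$ are independent data that a client in $X$ can learn only through $\delta(X)$. Hence~\eqref{eq:cut} is the usual cut-set bound~\cite{ACLY}. It is necessary for every \emph{scheme}, by which we mean any method of delivery, with arbitrary splitting and coding.

Condition~\eqref{eq:cut} can be tested in polynomial time. Add a node with supply $q_m$ for each model, and join it to the nodes of $R_m$ by uncapacitated arcs. By the max-flow min-cut theorem, \eqref{eq:cut} holds if and only if, for each client separately, all supplies can be sent to that client.

\subsection{Results Used}
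\label{sec:tools}

Theorem~\ref{theo:main} is proved from first principles. The other proofs use the following published results.

\textbf{[Tree Packing with Relays~\cite{BFJ}]} Let $\sigma$ be a node of a directed multigraph, let $k\ge1$, and let $\lambda(v)$ be the maximum number of arc-disjoint paths from $\sigma$ to $v$. Suppose that every node $v\ne\sigma$ has $\lambda(v)\ge k$ or has in-degree at least its out-degree. Then there are $k$ arc-disjoint trees directed away from $\sigma$ such that each node $v$ lies in at least $\min\{k,\lambda(v)\}$ of them. The proof, by splitting off arcs, finds them in time polynomial in the size of the multigraph.

\textbf{[Trees and Matchings~\cite[Theorem~1]{KPW}]} Take a connected plane multigraph, a node $\sigma$, and a face $f_0$ incident with $\sigma$. Let $H$ be the bipartite incidence graph that has the edges on one side, and the nodes other than $\sigma$ together with the faces other than $f_0$ on the other side. Then $H$ is planar, and its perfect matchings correspond bijectively to the spanning trees. The matching pairs each node with the edge to its parent, where the tree is rooted at $\sigma$.

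\textbf{[Chromatic Number~\cite{Zuckerman}]} For every fixed $\eta>0$, given an $n$-vertex graph and an integer $D\le n$, it is NP-hard to distinguish chromatic number at most $D$ from chromatic number above $n^{1-\eta}D$.

\textbf{[Rainbow Coloring~\cite{GL}]} For every fixed $M\ge2$, it is NP-hard to distinguish the following two cases for a hypergraph: some $M$-coloring of the vertices shows all $M$ colors on every hyperedge, or every $M$-coloring leaves some hyperedge monochromatic.

\section{Model Distribution: One Snapshot}
\label{sec:one}

Table~\ref{tab:results} lists the results of this section. We begin with the general theorem, continue with the polynomial-time constructions, and end with the lower bounds.

\begin{table}[t]
\centering
\caption{Headroom and complexity for one snapshot. All rows except the second concern broadcast instances. (P = polynomial time.)}
\label{tab:results}
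\begin{tabular}{l|cc}
\toprule
\textbf{Setting} & \textbf{Headroom}$/\qm$ & \textbf{Complexity}\\ \midrule
General & $1$ & test in P; trees exist\\
Full-duplex, any $\CC$ & $O(\log|\CA|\log M)$ & trees in expected P\\
Planar, one server & $1$ & trees in P\\
Divisible sizes & $1$ & trees in P\\
Two sizes & $1-\varepsilon$ & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\subsection{One Model of Headroom Suffices}

\begin{theorem}
\label{theo:main}
Every broadcast instance that satisfies the cut condition has a routing with the following property. On each used arc $a$, all of its models but one have total size less than $p_a$. In particular, $\ell_a<p_a+\qm$ for all $a\in\CA$.
\end{theorem}

Call an arc \emph{open} if its current load is strictly below its capacity. We build the routing so that a model is only ever placed on an open arc. Morell and Skutella~\cite{MS} use a rule of this kind for paths from one source. For trees, a node cannot take one of its own descendants as its parent, and the descendants differ from model to model. Lemma~\ref{lem:open} handles this by an induction over node sets.

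Suppose forests are given for a set $\CN$ of models. A \emph{switch} takes a model $m\in\CN$ and an open arc $(u,v)$ such that $v\notin R_m$ and $v$ is not an ancestor of $u$ in $T_m$. It replaces the arc of $T_m$ entering $v$ by $(u,v)$. The result is again a forest. The switch is \emph{inside} $Y$ if $u,v\in Y$. Switches inside $Y$ have two properties:
\begin{itemize}
\item[(a)] they do not affect any arc whose head is outside $Y$;
\item[(b)] they never place a model on an arc of $\delta(Y)$.
\end{itemize}
Let $d_\CN$ be the demand function of the models in $\CN$.

\begin{lemma}
\label{lem:open}
Let $Y\subseteq\CV$ satisfy $p(\delta(X))>d_\CN(X)$ for every nonempty $X\subseteq Y$, and let $t\in Y$. From any forests for $\CN$, finitely many switches inside $Y$ produce a path of open arcs that starts outside $Y$, has all its other nodes in $Y$, and ends at $t$.
\end{lemma}

\begin{proof}
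We use induction on $|Y|$. The hypothesis passes to subsets of $Y$.

\emph{Step 1: opening an arc of $\delta(Y)$.}
An \emph{entry} is a pair $(m,a)$ with $a\in T_m\cap\delta(Y)$. By~(b), switches inside $Y$ create no entry. It is therefore enough to show that an entry can be removed whenever no arc of $\delta(Y)$ is open.

If no arc of $\delta(Y)$ is open, then
\[
\sum_{m\in\CN}q_m\,|T_m\cap\delta(Y)|\;\ge\;p(\delta(Y))\;>\;d_\CN(Y).
\]
So some model $m$ either has a source in $Y$ and at least one entry, or has at least two entries. In the first case, let $x\in R_m\cap Y$. In the second case, let $x$ be a node of $Y$ of least depth in $T_m$. Either way, $x$ has no proper ancestor in $Y$. Moreover, $m$ has an entry $(m,a)$ whose head $y$ differs from $x$, because no arc of $T_m$ enters a source and distinct arcs of $T_m$ have distinct heads. In particular, this situation cannot occur if $|Y|=1$.

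Apply the induction hypothesis to $Y\setminus\{x\}$ and $y$, and let $P$ be the resulting open path. If the switches removed an entry, we are done. Otherwise the loads on $\delta(Y)$ are unchanged, and none of these arcs is open. Hence $P$ cannot start outside $Y$, and so it starts at $x$. By~(a), applied to $Y\setminus\{x\}$, the parents of $x$ and of all nodes outside $Y$ are unchanged. Thus $x$ still has no proper ancestor in $Y$.

Write $P=(w_0,\dots,w_r)$ with $w_0=x$ and $w_r=y$. Let $w_j$ be the last node of $P$ in $R_m$, or let $j=0$ if there is none. Then $j<r$, and $w_j$ has no proper ancestor in $Y$. Switch model $m$ onto the arcs $(w_{i-1},w_i)$ of $P$ for $i=j+1,\dots,r$, in this order. Each switch is allowed, for two reasons. First, at that moment the only nodes of $Y$ on the ancestor chain of $w_{i-1}$ are $w_{i-1},\dots,w_j$, so $w_i$ is not on it. Second, the arc is still open, since the earlier switches along $P$ affected only arcs with other heads. The last switch removes the entry $(m,a)$.

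\emph{Step 2: reaching $t$.}
After Step~1, some arc $(u,v)\in\delta(Y)$ is open. If $v=t$, this arc is the required path, which settles the case $|Y|=1$. Otherwise apply the induction hypothesis to $Y\setminus\{v\}$ and $t$. If the resulting path starts outside $Y$, we are done. If it starts at $v$, we prepend $(u,v)$, which is still open by~(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Insert the models one at a time. Suppose the models in $\CN$ have complete forests, and the next model $m$ has a partial forest on a node set $R\supseteq R_m$. Initially $R=R_m$.

If $Y=\CV\setminus R$ is nonempty, then every nonempty $X\subseteq Y$ is disjoint from $R_m$, and~\eqref{eq:cut} gives
\[
p(\delta(X))\ge d_\CN(X)+q_m>d_\CN(X).
\]
The partial forest of $m$ puts no load on any arc with head in $Y$. So Lemma~\ref{lem:open} applies, and switches of the models in $\CN$ inside $Y$ open an arc $(u,v)\in\delta(Y)$. Place $m$ on this arc and add $v$ to $R$. Repeating this completes the forest of $m$, and eventually all forests.

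Now consider a used arc $a$. Among the models on it at the end, take the one placed there most recently. All the others were already on $a$ at that time, and $a$ was open. Their total size is therefore less than $p_a$.
\end{proof}

\begin{remark}
If all sizes are $1$ and all capacities are integers, then $\ell_a<p_a+1$ means $\ell_a\le p_a$. This is Edmonds' theorem~\cite{Edmonds} in its strong form with source sets.

Next, suppose a splittable flow sends $q_m$ from $s_m$ to a common sink $t$, for all $m$ together, within the capacities. Add an arc of capacity $Q$ from $t$ to every other node. Then~\eqref{eq:cut} holds with $\CC=\CV$, and the path from $s_m$ to $t$ in $T_m$ uses no added arc. These paths give the existence statement of~\cite{DGG}, with all arcs reversed. $\Box$
\end{remark}

\begin{remark}
A set $Y$ has at most $M|Y|$ entries, so the procedure of Lemma~\ref{lem:open} makes at most $M|Y|+1$ recursive calls. The whole construction thus uses $(M|\CV|)^{O(|\CV|)}$ switches. The feasibility question needs no construction: a test of~\eqref{eq:cut} shows either that no scheme fits the capacities, or that one tree per model fits with headroom $\qm$. $\Box$
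\end{remark}

\subsection{Tractable Problem Variants}

Our first algorithm applies to any topology with full-duplex links, and it allows satellites that only relay. It routes a random half of the models and then recomputes a fractional solution for the rest. Sampling and re-solving is a familiar technique, used for example in~\cite{BGRS}. What we need to prove is that the remaining models absorb the sampling error, which on a link of capacity $p_a$ can be of order $\sqrt{p_a\qm}$.

\begin{theorem}
\label{theo:duplex}
Consider a full-duplex instance with one server per model and any client set $\CC$. If the cut condition holds, then a routing with headroom
\[
\bigl(2+2\Lambda(\lfloor\log_2M\rfloor+1)\bigr)\qm,\quad
\Lambda=\lceil\log_2(8|\CC||\CA|)\rceil,
\]
can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Scale so that $\qm=1$. Round each size up to a multiple of $1/M$, and keep the notation $q_m$. No demand grows by more than $1$, and a set with positive demand that contains a client is entered by some arc. So the cut condition holds for the capacities $b_a=\lceil\min\{p_a,M\}\rceil+1\le p_a+2$.

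The algorithm works in rounds. It keeps residual capacities $b_a\ge0$, which are multiples of $1/M$, with two invariants:
\begin{itemize}
\item[(i)] at each non-client, the total incoming capacity is at least the total outgoing capacity;
\item[(ii)] for each client $t$, there is a flow within $b$ that sends $q_m$ from $s_m$ to $t$, for all unrouted $m$ together.
\end{itemize}
At the start, (i) holds because the network is full-duplex, and (ii) is the cut condition.

\emph{Fractional solution.}
Replace each arc $a$ by $Mb_a$ parallel arcs. Add a node $\sigma$, and for each unrouted $m$ add $Mq_m$ arcs from $\sigma$ to $s_m$, labeled $m$. Let $k$ be the out-degree of $\sigma$. By (i), (ii), and the tree packing result of Section~\ref{sec:tools}, we can find $k$ arc-disjoint trees from $\sigma$ that each contain all clients. Each of them uses exactly one arc out of $\sigma$.

Delete $\sigma$, and repeatedly delete leaves that are not clients. This leaves a list of $Mq_m$ trees rooted at $s_m$ for each unrouted $m$. If $T_m$ is drawn uniformly from its list, then $\sum_mq_m\Pr[a\in T_m]\le b_a$. For a client $t$, let $P_{m,t}$ be the path from $s_m$ to $t$ in $T_m$, and define
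\begin{align*}
F_t(a)&=\textstyle\sum_mq_m\Pr[a\in P_{m,t}],\\
G_t(a)&=\textstyle\sum_mq_m\Pr[a\in T_m\setminus P_{m,t}],
\end{align*}
where the sums run over the unrouted models. Thus $F_t(a)+G_t(a)\le b_a$.

\emph{Sampling.}
Draw the trees independently, and independently select each unrouted model with probability $1/2$. Let $f_t(a)$ be the total size of the selected models with $a\in P_{m,t}$. Let $g_t(a)$ be that of the selected models with $a\in T_m\setminus P_{m,t}$. Since $2^x\le1+x$ on $[0,1]$,
\[
\mathbb E\bigl[2^{f_t(a)}\bigr]\le e^{F_t(a)/2}\le2^{F_t(a)},
\]
and likewise for $g_t(a)$ and $G_t(a)$. By Markov's inequality and a union bound, the $2|\CC||\CA|$ inequalities
\begin{equation}
\label{eq:sample}
f_t(a)\le F_t(a)+\Lambda,\qquad g_t(a)\le G_t(a)+\Lambda
\end{equation}
all hold with probability at least $3/4$. At least half of the unrouted models are selected with probability at least $1/2$. Repeat the sampling until both events occur, which takes at most four trials in expectation.

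Route the selected models on their trees. The load they add is $L_a=f_t(a)+g_t(a)$, which does not depend on $t$. Set
\[
b'_a=b_a-L_a+2\Lambda .
\]

\emph{The invariants persist.}
Fix a client $t$. The vector $F_t$ is a flow to $t$ for all previously unrouted models, and $f_t$ is a flow to $t$ for the selected ones. So $F_t-f_t$ has the right supplies for the remaining models, although it may have negative entries. The constant vector $\Lambda$ is a circulation, because the arcs come in opposite pairs. By~\eqref{eq:sample},
\begin{align*}
0&\le F_t(a)-f_t(a)+\Lambda\\
&\le b_a-G_t(a)-f_t(a)+\Lambda\le b'_a .
\end{align*}
Hence $b'\ge0$, and $F_t-f_t+\Lambda$ is a flow as required in (ii). For (i), a tree that enters a non-client also leaves it, so subtracting $L$ removes at least as much outgoing as incoming capacity there. Adding $2\Lambda$ to every arc raises both by the same amount.

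There are at most $\lfloor\log_2M\rfloor+1$ rounds, and all multigraphs have polynomial size. The final residual capacities are nonnegative, so the load of $a$ is at most $p_a+2$ plus $2\Lambda$ per round. Restoring the original sizes only lowers the loads.
\end{proof}

For planar networks we reach the optimal headroom in polynomial time. A grid of orbital planes with no links across the seam is planar, and a single server always lies on one face. The proof assigns each arc an interval of a circle so that every point of the circle selects a tree. Van den Heuvel and Thomass\'e~\cite{HT} found such representations for matroid bases. For directed trees we obtain one from the height functions of planar matchings (cf.~\cite{KPW}).

\begin{theorem}
\label{theo:planar}
Consider a broadcast instance with one server per model that satisfies the cut condition. If $\CG$ is drawn in the plane with all servers on one face, then a routing as in Theorem~\ref{theo:main} can be found in polynomial time.
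\end{theorem}

\begin{proof}
Put a new node $\sigma$ in that face. Join it to each server $s$ by an arc of capacity $Q_s$, the total size of the models of $s$. With all models moved to $\sigma$, the cut condition still holds. Cut the models into equal pieces whose size divides all capacities, and apply Theorem~\ref{theo:main} to the pieces. This shows that some probability distribution on spanning trees directed away from $\sigma$ uses each arc $a$ with probability at most $p_a/Q$. Only the existence of this distribution is needed.

Form the planar bipartite graph $H$ of Section~\ref{sec:tools}, treating each arc as an edge. Delete from $H$ the link between each arc and its tail. The perfect matchings that remain correspond to the spanning trees directed away from $\sigma$. Such a tree contains $a$ exactly when the matching contains the link $e_a$ between $a$ and its head. The distribution above shows that the following linear system is feasible: $z_e\ge0$ for all links $e$, the values $z_e$ sum to $1$ at each vertex of $H$, and $z_{e_a}\le p_a/Q$ for all arcs $a$. Compute a solution $z$.

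Orient all links away from the side of $H$ that consists of the arcs, and treat each component of $H$ separately. The net outflow of $z$ at every vertex is $\pm1$, so $z$ is a circulation modulo $1$. By planar duality there is a function $\pi$ from the faces to the circle $\mathbb R/\mathbb Z$ with
\[
\pi(\mathrm{left}(e))-\pi(\mathrm{right}(e))\equiv z_e \pmod 1
\]
for all links $e$. It is found by a search of the dual graph. Let $J_e$ be the half-open interval of length $z_e$ that starts at, and includes, $\pi(\mathrm{right}(e))$. Around any vertex, in one of the two cyclic orders, each interval starts where the previous one ends. Their lengths sum to $1$, so they partition the circle. Hence for every point $\theta$ the links $e$ with $\theta\in J_e$ form a perfect matching. Let $T(\theta)$ be the corresponding tree.

Every $T(\theta)$ uses an arc out of $\sigma$. The intervals of these arcs therefore cover the circle, and their lengths are at most $Q_s/Q$, which sum to $1$. So they partition the circle and have lengths exactly $Q_s/Q$. Divide the interval of server $s$ into half-open pieces of length $q_m/Q$, one for each of its models. Let $\theta_m$ be the first point of the piece of $m$. Then $T_m=T(\theta_m)-\sigma$ is a spanning tree of $\CG$ rooted at $s_m$.

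Finally, let $m_1,\dots,m_r$ be the models on arc $a$, listed in the order of their points along $J_{e_a}$. The distance from $\theta_{m_1}$ to $\theta_{m_r}$ along $J_{e_a}$ is $(q_{m_1}+\dots+q_{m_{r-1}})/Q$. It is less than $z_{e_a}\le p_a/Q$, as required.
\end{proof}

Sizes that divide one another arise, for example, when one architecture is used at 8, 16, and 32 bits of precision. This case combines the stepwise rounding known for unsplittable flow~\cite{Skutella} with the tree-growing method of Lov\'asz~\cite{Lovasz}.

\begin{theorem}
\label{theo:chain}
Consider a broadcast instance that satisfies the cut condition. If $q_{m+1}/q_m$ is an integer for all $m<M$, then a routing as in Theorem~\ref{theo:main} can be found in polynomial time. For arbitrary sizes, a routing with $\ell_a<2p_a+\qm$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Route the models in the order $1,\dots,M$. Keep residual capacities that satisfy the cut condition for the unrouted models. Before routing $m$, round each residual capacity up to a multiple of $q_m$.

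Think of the unrouted models as cut into pieces of size $q_m$. By Theorem~\ref{theo:main}, the pieces can be routed within the residual capacities. So if $R_m\ne\CV$, there is an arc $(u,v)$ leaving $R_m$, of residual capacity at least $q_m$, such that the cut condition survives when we add $v$ to $R_m$ and subtract $q_m$ from that capacity. Find such an arc by testing all candidates, put it in $T_m$, and repeat until $R_m=\CV$.

On each arc, the first rounding adds less than $q_1$, and the rounding before model $j>1$ adds at most $q_j-q_{j-1}$. So if $m$ is the last model placed on $a$, then $\ell_a<p_a+q_m$.

For arbitrary sizes, first round each size down to the form $2^{-j}\qm$. On each arc $a$, all models but one have total rounded size below $p_a$, and hence total true size below $2p_a$.
\end{proof}

\subsection{NP-Hard Problem Variants}

The headroom in Theorem~\ref{theo:main} cannot be lowered, even for a planar full-duplex network with one server and equal sizes. Join the server to $r$ satellites by links of capacity $r+1$, and join each of these to one further satellite $t$ by a link of capacity $1+1/r$. The cut condition holds for $r+1$ models of size $1$. Some link into $t$ carries two models, so headroom $1-1/r$ is needed.

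The threshold is also computational. The reduction below uses cliques as constraints, an idea of Chekuri and Khanna for vector scheduling~\cite{CK}.

\begin{theorem}
\label{theo:hard}
Fix $0<\varepsilon<1$. For broadcast instances with two model sizes, it is NP-hard to distinguish those that have a routing with no headroom from those that have none with headroom $(1-\varepsilon)\qm$.
\end{theorem}

\begin{proof}
Fix an integer $r>\max\{2,1/\varepsilon\}$. Take an $n$-vertex graph $\Gamma$ and a number $D$ of colors. Big models have size $1$, small models have size $1/r$, and \emph{thin} arcs have capacity $1/r$. The network has a hub $t$ with an arc of capacity $Q$ to every other node.

For each vertex $v$ of $\Gamma$, create a server $s_v$ with one big model. Join it to $t$ by $D$ paths $P_{v,\gamma}$, one per color $\gamma$. These paths have new internal nodes and arcs of capacity $1$. For each $r$-clique $Z$ containing $v$, mark one arc $a_{v,Z,\gamma}$ of $P_{v,\gamma}$. The marked arcs are pairwise node-disjoint and avoid $s_v$ and $t$.

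For each $r$-clique $Z$ and color $\gamma$, create a server $s_{Z,\gamma}$ with $r(r-1)$ small models. For each $v\in Z$, add $r$ thin arcs from $s_{Z,\gamma}$ to the tail of $a_{v,Z,\gamma}$, and $r$ thin arcs from its head to $t$. Parallel arcs may be subdivided if a simple graph is wanted. The network has polynomial size because $r$ is fixed.

Suppose $\Gamma$ has a proper $D$-coloring. Send the big model of $v$ to $t$ along the path of its color. For each pair $(Z,\gamma)$, at least $r-1$ of its marked arcs remain unused. Send $r$ small models to $t$ through each of $r-1$ such arcs, one model per thin arc. The hub then delivers each model to all nodes it has not yet visited. No capacity is exceeded.

Conversely, take a routing with headroom $1-\varepsilon$. A big model cannot use a thin arc, since $1/r+1-\varepsilon<1$. So the big model of $v$ reaches $t$ along some $P_{v,\gamma}$, and we give $v$ the color $\gamma$. Every small model of $s_{Z,\gamma}$ uses one of the $r$ marked arcs of $(Z,\gamma)$ on its way to $t$. If all of $Z$ had color $\gamma$, these arcs would carry at least $2r-1$ in total. One of them would carry at least $2-1/r>2-\varepsilon$, which is impossible. Hence no color class contains an $r$-clique.

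By the Erd\H{o}s--Szekeres bound on Ramsey numbers, a graph with $n'$ vertices, no $r$-clique, and independence number $\alpha$ has $n'<(\alpha+1)^{r-1}$. Removing maximum independent sets one after another therefore colors each class properly with $O(n^{1-1/(r-1)}\log n)$ colors. For large $n$, the chromatic number of $\Gamma$ is then at most $n^{1-1/r}D$. The hardness of the chromatic number, with $\eta=1/r$, completes the proof.
\end{proof}

\section{Model Distribution: Multiple Snapshots}
\label{sec:many}

We now consider TVGs with full-duplex links and one server per model. In three settings, a cut condition still describes what one tree per model can do. Under a general deadline it does not.

\subsection{Tractable Problem Variants}

The first setting is asynchronous FL in a periodic constellation. The $K$ snapshots repeat forever, and each server issues a new version of each of its models at the start of every period. Decentralized FL with all-to-all exchange is the case in which every satellite is a server. A scheme \emph{sustains} this traffic if every version reaches every client with bounded delay. The \emph{contact graph} has the satellites as nodes, and one arc for each arc of each snapshot of one period, with the same capacity. No single snapshot needs to be connected.

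\begin{corollary}
\label{cor:periodic}
Let all satellites be clients. If some scheme sustains the traffic, then so does one fixed tree of contacts per model, with headroom $\qm$ on each contact and a delay of at most $I-1$ periods.
\end{corollary}

\begin{proof}
Suppose a scheme has a delay of at most $\Delta$ periods. It delivers $n$ versions of every model within $n+\Delta$ periods. So $(n+\Delta)\,p(\delta(X))\ge n\,d(X)$ in the contact graph for every set $X$ that contains a client. Letting $n$ grow gives~\eqref{eq:cut}.

Apply Theorem~\ref{theo:main} to the contact graph. Let an arc of $T_m$ whose tail has depth $j$ carry, in period $\rho+j$, the version of $m$ issued in period $\rho$. The tail holds that version when the period begins. In each period, a contact carries at most one version of each model assigned to it.
\end{proof}

The second setting is a single round on an arbitrary TVG. Let $U_{m,0}=\{s_m\}$, and let $U_{m,k}$ be the union of the connected components of snapshot $k$ that meet $U_{m,k-1}$. No information about model $m$ can be outside $U_{m,k}$ after snapshot $k$. A scheme achieves \emph{earliest arrival} if, for all $m$ and $k$, every satellite in $U_{m,k}$ holds model $m$ after snapshot $k$. Such a scheme is optimal for both the weighted-sum and the min-max objective of~\cite{Zhao}.

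\begin{corollary}
\label{cor:earliest}
If some scheme achieves earliest arrival, then so does one tree per model in the TVG, with headroom $\qm$.
\end{corollary}

\begin{proof}
We work component by component, as H\"orsch and Szigeti~\cite{HS} do for equal sizes. For a component $W$ of snapshot $k$, form a broadcast instance on $W$. Its models are those for which $R_m=U_{m,k-1}\cap W$ is nonempty. If $X\subseteq W$ is disjoint from $R_m$, then $X$ has no information about $m$ before snapshot $k$ and must hold $m$ afterwards. So the given scheme implies~\eqref{eq:cut} for this instance. Apply Theorem~\ref{theo:main} to each such instance. The forests of a model, joined by the caching arcs of the satellites that hold it, form one tree in the TVG.
\end{proof}

The third setting is a persistent topology, where the $K$ snapshots are identical connected networks. Here the models must also be assigned to snapshots. Let $k^*\ge1$ be the least integer such that the capacities $k^*p$ satisfy~\eqref{eq:cut}, and assume $k^*\le K$. No scheme can finish before snapshot $k^*$.

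\begin{corollary}
\label{cor:persistent}
Let all satellites be clients of a persistent topology. Then one tree per model finishes by snapshot $k^*$ with headroom $4\qm$.
\end{corollary}

\begin{proof}
Walk around a spanning tree, using each of its links once in each direction. Number the models in the order in which the walk first visits their servers. In this order, put each model into the currently lightest of $k^*$ groups. The total sizes of the groups never differ by more than $\qm$.

Fix a group. Let $E_m$ be its total size after the first $m$ models minus the average over all groups. Then $E_0=0$ and $|E_m|\le\qm$. Let $X$ be a nonempty proper set of satellites, and suppose $c\ge1$ links of the spanning tree cross its boundary. Put $\xi_m=1$ if $s_m\notin X$, and $\xi_m=0$ otherwise. The sequence $\xi$ changes value at most $2c$ times. Summation by parts shows that the demand of the group on $X$ exceeds $d(X)/k^*$ by
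\[
\sum_m\xi_m(E_m-E_{m-1})\le(2c+1)\qm\le3\,|\delta(X)|\,\qm .
\]
So each group satisfies~\eqref{eq:cut} for the capacities $p_a+3\qm$. Route the $k$th group in snapshot $k$ by Theorem~\ref{theo:main}.
\end{proof}

\begin{remark}
In all three corollaries the relevant cut conditions can be tested in polynomial time. Theorem~\ref{theo:chain} can replace Theorem~\ref{theo:main} in all three when the sizes are divisible. In Corollaries~\ref{cor:periodic} and~\ref{cor:persistent}, one can also use Theorem~\ref{theo:planar} when it applies, or Theorem~\ref{theo:duplex}. The latter gives the trees in expected polynomial time, for any client set, with polylogarithmic headroom. $\Box$
\end{remark}

\subsection{NP-Hard Problem Variants}

Under a general deadline, the routing must also decide which satellites cache which models for later snapshots. This choice raises the threshold from one model to $M-1$ models.

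\begin{theorem}
\label{theo:deadline}
Fix $M\ge2$ and $0\le h<M-1$. It is NP-hard to distinguish TVGs in which one tree per model reaches all satellites by snapshot $K$ with no headroom from those in which this is impossible with headroom $h\qm$. This holds for $K=2$, full-duplex links, equal sizes, and one server. For $h=M-1$, the two cases can be distinguished in polynomial time in every TVG.
\end{theorem}

\begin{proof}
Given a hypergraph, create a server $s$ with $M$ models of size $1$, a satellite for each vertex $v$, and a satellite $(v,e)$ for each hyperedge $e$ and each $v\in e$. In snapshot~1, link $s$ to each $v$ with capacity $1$, and link $v$ to each $(v,e)$ with capacity $M$. In snapshot~2, link $s$ to each $v$ with capacity $M$. For each $e$, also join the satellites $(v,e)$, $v\in e$, into a path of capacity $M$ in snapshot~2. There are no other links.

Suppose some $M$-coloring shows all colors on every hyperedge. In snapshot~1, send the model of the color of $v$ to $v$ and to all $(v,e)$. Each path then holds every model somewhere and spreads them in snapshot~2, while $s$ supplies the satellites $v$. No capacity is exceeded.

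Conversely, with headroom $h<M-1$, each $v$ misses some model in snapshot~1. Color $v$ with such a model. If a hyperedge $e$ were monochromatic in color $m$, no satellite $(v,e)$ would hold $m$ after snapshot~1. These satellites are cut off from all others in snapshot~2, so they would miss the deadline. Hence no hyperedge is monochromatic, and the hardness of rainbow coloring applies.

For $h=M-1$, route each model on its own by graph search over the arcs that can hold it, as in~\cite{Zhao}. If some search fails, there is no routing without headroom. Otherwise every used arc can hold one of its models and carries at most $M-1$ others.
\end{proof}

\section{Model Collection}
\label{sec:uploading}

In~\cite{Zhao}, local updates travel to the server as separate flows. For federated averaging the server needs only their weighted sum. If a satellite may add the updates it receives to its own weighted update, then it forwards a single object of size $q_m$ for model $m$. The route of model $m$ is then a tree that contains all clients and is directed toward $s_m$.

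\begin{corollary}
\label{cor:collect}
Suppose that all nodes of $\CG$ are clients and that some scheme delivers the sum of the updates of every model to its server. Then one aggregation tree per model does so with headroom $\qm$. The constructions of Theorems~\ref{theo:duplex}--\ref{theo:chain} apply as well, under their respective assumptions.
\end{corollary}

\begin{proof}
Let $X$ contain a client $t$, and fix the updates of all other clients. For each model whose server is outside $X$, the sum then determines the update of $t$. So the capacity leaving $X$ is at least $d(X)$. This is~\eqref{eq:cut} for the reversed graph. Apply the relevant theorem there and reverse the trees.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We have determined the cost of routing each of many heterogeneous FL models on a single tree when every node is a client. One model of headroom per link suffices to match any scheme, whatever the number of models, their sizes, and their servers. No smaller fraction of a model suffices, and every smaller fraction leaves an NP-hard feasibility problem. The same headroom suffices for periodic constellations, earliest-arrival delivery, and aggregation, whereas general deadlines have a threshold of $M-1$ models. The trees can be found in polynomial time for planar networks with a common server and for divisible sizes. With polylogarithmic headroom, they can be found in expected polynomial time for every full-duplex network and every client set.

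Two questions remain. The first is whether the trees of Theorem~\ref{theo:main} can always be found in polynomial time, as the paths of~\cite{DGG} can. The second is whether headroom $O(\qm)$ suffices in full-duplex networks when some satellites only relay.

\end{document}
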